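# Weaker Static Fields for Scalable Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Lee, Marvian and Tong recently showed that static single-qubit fields suffice to learn a lattice Hamiltonian on $n$ qubits at the Heisenberg limit, up to logarithms. For accuracy $\varepsilon$ and failure probability $\delta$ in $d$ dimensions, their fields grow at least as $\log^d(1/\varepsilon)$, and their total evolution time is $O(\log^d(1/\varepsilon)\log^2(n/\delta)/\varepsilon)$. We lower both requirements in the same experimental model. Fields of strength $O(\log(1/\varepsilon))$ suffice for $d\le2$, and $O((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{d/2})$ for $d\ge3$. The latter is optimal for the underlying Ramsey experiment. The time improves by at least a factor $\log(n/\delta)$. These bounds belong to a trade-off that holds on every interaction graph of bounded degree. On chains, we remove the growth of the field altogether: for every $\eta>0$, a strength independent of both $n$ and $\varepsilon$ gives total time $O(\varepsilon^{-1-\eta}\log(n/\delta))$. This protocol replaces prethermalization by localization, through a theorem of De Roeck, Giacomin, Huveneers and Prośniak. All experiments are non-adaptive and use product states and single-qubit measurements.

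## 1 Introduction

We consider the task of determining the couplings of an interacting qubit system by watching it evolve. It arises whenever a processor or an analog simulator is calibrated. Its main cost is the time spent under the unknown Hamiltonian. Accuracy $\varepsilon$ requires time $\Omega(1/\varepsilon)$, the Heisenberg limit, while short uncontrolled evolutions give the scaling $1/\varepsilon^2$ [6].

Reaching the limit in a many-body system generally takes control [4]. The first protocols used pulses whose rate grows polynomially in $1/\varepsilon$ [3], or multi-qubit operations that cancel the current estimate [4, 5]. A lighter resource is a single-qubit field held fixed throughout each experiment. Brahmachari et al. [2] showed that fields of constant strength suffice on a constant number of qubits. Shin et al. [1] reached lattices of any size by using prethermalization to keep a region around each measured qubit quiet.

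The field in [1] is at least proportional to the volume of that region, which grows with the precision. A device has a largest available field, so the guarantee ends at a finite precision. We therefore ask:

> *How weak can the static fields be in a many-body system, and must they grow with the precision at all?*

We give two answers. On every graph of bounded degree, the volume can be replaced by its square root. On chains, constant fields come arbitrarily close to the Heisenberg exponent.

### 1.1 Problem setup

The Hamiltonian is
$$H(\lambda)=\sum_{a\in\mathcal A}\lambda_aP_a,\qquad \|\lambda\|_\infty\le1,$$
where the $P_a$ are known, distinct, non-identity Pauli operators on $n$ qubits. Each support $\Lambda_a$ has at most $q$ qubits, and each qubit lies in at most $\zeta$ supports.

Two qubits are adjacent if they share a support. Let $B_r(k)$ be the ball of radius $r$ around $k$ in this graph, and put
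$$V_r=\max_k|B_r(k)|\le(q\zeta)^r.$$
In the *lattice case* of [1], the qubits form a box in $\mathbb Z^d$ and the supports have diameter at most an integer $r_0\ge1$. Then $V_r=O(r^d)$. A *chain* is the case $d=1$. Constants may depend on $q,\zeta,d,r_0$.

An experiment *of strength $\nu$* prepares a product state, evolves it under $H(\lambda)$ plus time-independent single-qubit fields, and measures single-qubit Pauli operators. The traceless part of each field has norm at most $\nu$. A protocol *learns $H$* if it outputs $\widehat\lambda$ with $\|\widehat\lambda-\lambda\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Its *total time* is the sum of all evolution times. Classical cost counts arithmetic operations. We assume $\varepsilon\le1/16$ and $\delta\le1/2$, and write
$$L=\log(1/\varepsilon).$$

### 1.2 Main results

**Theorem 1.1 (Trade-off between field and time).** *Let $p\ge1$ be an integer and let*
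$$\nu\ge 2^{14}q^2\zeta^3\max\left\{p\,\varepsilon^{-1/p},\ \sqrt{V_p}\right\}.\tag{1.1}$$
*A non-adaptive protocol of strength $\nu$ learns $H$ in total time*
$$O\!\left(V_{3p}\log(n/\delta)/\varepsilon\right).$$
*It uses $O(V_{3p}L\log(nL/\delta))$ experiments. Its classical cost is polynomial in $n$, $2^p$, $L$ and $\log(1/\delta)$.*

Table 1 lists the consequences for $p=\lceil L\rceil$, $p=\lceil4L/\log L\rceil$, $p=\lceil\sqrt L\rceil$ and $p=\lceil1/\eta\rceil$, in that order. For the second choice, $p\varepsilon^{-1/p}=O(L^{5/4})$, which is $O(p^{d/2})$ when $d\ge3$. In each case $2^p$ is polynomial in $1/\varepsilon$. Proposition 4.4 shows that for $d\ge3$ the resulting field is, up to a constant, the weakest at which the Ramsey signal keeps its contrast.

**Theorem 1.2 (Constant fields on chains).** *For chains there are constants $\nu_0$ and $C$ with the following property. For every $\nu\ge\nu_0$ and all $n,\varepsilon,\delta$, a non-adaptive protocol of strength $\nu$ learns $H$ in total time*
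$$O\!\left(\varepsilon^{-1-C/\log\nu}\log(n/\delta)\right).$$
*Its classical cost is polynomial in $n$, $1/\varepsilon$, $\nu$ and $\log(1/\delta)$.*

Thus the fixed strength $\max\{\nu_0,e^{C/\eta}\}$ gives the exponent $1+\eta$. Any strength that tends to infinity with $1/\varepsilon$, however slowly, gives $1+o(1)$. The theorem holds for every Hamiltonian in the class, with no randomness or genericity assumed of $\lambda$.

The proof of Theorem 1.1 is self-contained. The proof of Theorem 1.2 uses one deep external result, Theorem 1 of the preprint [7], which we state as Theorem 7.1.

**Remark 1.3 (Preparation and measurement errors).** Like the protocol of [1], that of Theorem 1.1 tolerates a constant bias, here $1/8$, in each measured signal. We make no such claim for Theorem 1.2.

### 1.3 Comparison with previous works

| Protocol | Geometry | Control | Total time divided by $\log(n/\delta)/\varepsilon$ |
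|---|---|---|---|
| Huang et al. [3] | bounded degree | pulses at rate $\varepsilon^{-1/2}$ | $1$ |
| Brahmachari et al. [2] | $n=O(1)$ | static, constant | $1$ |
| Shin et al. [1] | lattice | static, $L^d+L\log^3L$ | $L^d\log(n/\delta)$ |
| Theorem 1.1 | lattice, $d\le2$ | static, $L$ | $L^d$ |
| Theorem 1.1 | lattice, $d\ge3$ | static, $(L/\log L)^{d/2}$ | $(L/\log L)^d$ |
| Theorem 1.1 | bounded degree | static, $e^{O(\sqrt L)}$ | $e^{O(\sqrt L)}$ |
| Theorem 1.1 | bounded degree | static, $\varepsilon^{-\eta}$ | $1$ |
| Theorem 1.2 | chain | static, constant | $\varepsilon^{-\eta}$ |

*Table 1. Protocols with single-qubit control. Constant factors are omitted, and $\eta>0$ is any fixed number.*

The closest result is the main theorem of [1]. Theorem 1.1 improves its field strength, total time and number of experiments in every dimension. Other recent work avoids short control intervals by different means. The protocol of [8] uses multi-qubit operations. The single-qubit protocol of [9] needs no geometry, but applies gates at intervals of about $1/\|H\|$ and takes time $\widetilde O(|\mathcal A|/\varepsilon)$. To our knowledge, Theorem 1.2 is the first guarantee below $1/\varepsilon^2$ for all finite-range chains with static single-qubit fields bounded uniformly in $n$ and $\varepsilon$.

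Several ingredients are borrowed.

- The half-strength defect and the Walsh inversion come from [2]. Confining the field to a ball, comparing the two exterior evolutions, and coloring the defects come from [1].
- Our normal form is a local Schrieffer–Wolff expansion [10, 11], truncated at a chosen order as in [12]. The cluster computation follows [6], and the frequency estimator follows [13, 3].
- Halving the error in rounds appears in [4, 5]. An echo against a trusted quantum simulator on a window appears in [14]. We perform the echo classically, with an input-side form of classical shadows [15].
- That local integrals of motion imply a logarithmic light cone is known from [16]. The antichain argument in Proposition 4.4 is due to Erdős [17].

### 1.4 Outlook

We do not know whether constant fields can give the exponent exactly $1$ on chains, or any exponent below $2$ when $d\ge2$. Proposition 4.4 concerns one experiment, and a lower bound for all static protocols remains open. Localization of typical long chains (see [19, 20]) is a stronger property than the one we use, and might improve the dependence of the exponent on $\nu$. We have not optimized constants.

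## 2 Technical overview

**A square-root field.** Apply a strong field to a ball of volume $V$. After a change of frame $e^A$, the dynamics nearly conserves the field energy. The generator $A$ is a sum of about $V$ local terms of size $1/\nu$, and [1] makes its operator norm $V/\nu$ small. The experiment, however, starts in a superposition of just two field configurations of the ball. Distant terms of $A$ send these to orthogonal states. Their contributions therefore add in squares, and the error is only $\sqrt V/\nu$.

**A polynomial forward map.** We stop the expansion at degree $p$ in the couplings. The remainder per site is $(O(p)/\nu)^p$, so a stronger field permits a lower degree and a smaller ball. All retained terms have finite range, so the Ramsey frequency is a polynomial in nearby couplings and distant defects add no error. A fixed set of sign patterns makes the forward map the identity plus a contraction. This replaces the $\log(n/\delta)$ random patterns of [1].

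**Constant fields.** At fixed $\nu$, that remainder cannot be made arbitrarily small. On a chain we instead apply random fields to a window of length $\ell=O(1+L/\log\nu)$. With probability at least $e^{-\ell}$ the window is localized [7], and an operator at its center then stays inside for time $1/\varepsilon$.

Such fields are rare, and the signal from a product state dephases even when they occur. Both difficulties cost only a factor $e^{O(\ell)}=O(\varepsilon^{-O(1/\log\nu)})$. Using the previous round's estimate, we identify classically which of the applied fields were good. We then reweight the recorded product inputs to emulate a time reversal of the estimated dynamics. The result is linear in the remaining error of one coefficient. The previous estimate enters only the data analysis, so the experiments are non-adaptive.

## 3 Preliminaries

### 3.1 Clusters and local norms

A *cluster* $w$ is a nonempty finite multiset of indices in $\mathcal A$ whose supports have a connected overlap graph. Its *degree* $|w|$ is its size with multiplicity. Put $\Lambda_w=\bigcup_{a\in w}\Lambda_a$ and $\mu^w=\prod_{a\in w}\mu_a$. Then $|\Lambda_w|\le q|w|$, and $\Lambda_w\subseteq B_{|w|}(x)$ for every $x\in\Lambda_w$.

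An *interaction* is a family $K=(K_w)$ of operators, with $K_w$ supported in $\Lambda_w$. Its value at $\mu$ is $K(\mu)=\sum_w\mu^wK_w$. We write $K^{(j)}$ for its part of degree $j$, and set
$$\|K^{(j)}\|_*=\max_x\sum_{|w|=j,\ \Lambda_w\ni x}\|K_w\|.$$
The Hamiltonian is the interaction $H_{\{a\}}=P_a$, and $\|H\|_*\le\zeta$.

### 3.2 The effective Hamiltonian

Let $N$ be a sum of Hermitian single-qubit operators with integer spectra, supported in a set $B$. Define
$$\langle O\rangle_N=\frac1{2\pi}\int_0^{2\pi}e^{i\theta N}Oe^{-i\theta N}\,d\theta,\qquad \rho=\frac{\nu}{64q\zeta p}.$$

**Theorem 3.1 (Normal form of degree $p$).** *Let $\rho\ge2$. There are an anti-Hermitian interaction $A$ and a Hermitian interaction $D$, both of degree at most $p$, and a Hermitian interaction $R$, such that*
$$e^{A(\mu)}\bigl(\nu N+H(\mu)\bigr)e^{-A(\mu)}=\nu N+D(\mu)+R(\mu)$$
*for all real $\mu$ with $\|\mu\|_\infty\le1$. Moreover:*

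1. *$[D_w,N]=0$, $D_{\{a\}}=\langle P_a\rangle_N$, and $\sum_j\rho^{j-1}\|D^{(j)}\|_*\le2\zeta$.*
2. *$\langle A_w\rangle_N=0$, $A_w=0$ unless $\Lambda_w$ meets $B$, and $\sum_j\rho^{j-1}\|A^{(j)}\|_*\le4\zeta/\nu$.*
3. *$\|R(\mu)\|\le2\zeta|B|\rho^{-p}$.*

The proof is in Appendix A.

## 4 Experiment

### 4.1 Local Ramsey signal

Fix a qubit $k$, the *defect*, and let $B=B_p(k)$. On each $x\in B$ choose a signed Pauli operator $Z_x$, complete it to a Pauli frame $X_x,Y_x,Z_x$, and set $Q_x=(I-Z_x)/2$. We apply the field $\nu N$, where
$$N=Q_k+2\sum_{x\in B\setminus\{k\}}Q_x.\tag{4.1}$$
This field has strength at most $\nu$. The full generator is $G=H(\lambda)+\nu N+H_{\rm far}$, where $H_{\rm far}$ is any sum of single-qubit fields outside $B_{2p}(k)$.

For $b=0,1$, let $\phi_b$ be the state of $B$ with $Q_k=b$ and all other $Q_x=0$. The projector $\Pi_b=|\phi_b\rangle\langle\phi_b|\otimes I$ is the spectral projector of $N$ for the eigenvalue $b$. Prepare $\psi=2^{-1/2}(\phi_0+\phi_1)\otimes\chi$, with any exterior state $\chi$. Measuring $X_k$ and $Y_k$ gives the signal
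$$S(t)=\langle\psi|e^{iGt}(X_k-iY_k)e^{-iGt}|\psi\rangle.$$

Assume $\rho\ge2$ and take $A,D,R$ from Theorem 3.1. Clusters of degree at most $p$ that contain $k$ lie inside $B$. We may therefore define the real polynomial
$$E(\mu)=\frac12\sum_{w:\ \Lambda_w\ni k}\mu^w\bigl(\langle\phi_1|D_w|\phi_1\rangle-\langle\phi_0|D_w|\phi_0\rangle\bigr).\tag{4.2}$$
By Theorem 3.1(1), $|E(\lambda)|\le2\zeta$.

**Lemma 4.1 (Square-root dressing bound).** *For $b=0,1$, we have $\|A(\lambda)\Pi_b\|\le4\zeta\sqrt{q|B|}/\nu$.*

*Proof.* Each component satisfies $\Pi_bA_v\Pi_b=\Pi_b\langle A_v\rangle_N\Pi_b=0$. The projector $\Pi_b$ is a tensor product over qubits. For disjoint $\Lambda_u$ and $\Lambda_v$, this gives
$$\Pi_bA_u^\dagger A_v\Pi_b=(\Pi_bA_u^\dagger\Pi_b)(\Pi_bA_v\Pi_b)=0.$$
Only overlapping pairs remain. Every nonzero $A_u$ meets $B$, so
$$\|A(\lambda)\Pi_b\|^2\le\sum_{\Lambda_u\cap\Lambda_v\ne\varnothing}\|A_u\|\|A_v\|\le\Bigl(|B|\sum_jqj\|A^{(j)}\|_*\Bigr)\Bigl(\sum_j\|A^{(j)}\|_*\Bigr).$$
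Now use $j\le\rho^{j-1}$ and Theorem 3.1(2). ∎

**Theorem 4.2 (Ramsey approximation).** *For all $t\ge0$,*
$$\bigl|S(t)-e^{i(\nu+2E(\lambda))t}\bigr|\le\frac{64\zeta\sqrt{qV_p}}{\nu}+8\zeta V_p\,t\,\rho^{-p}.\tag{4.3}$$

*Proof.* Evaluate all interactions at $\lambda$, and put $\Pi=\Pi_0+\Pi_1$. The operator $A$ is supported in $B_{2p}(k)$, so it commutes with $H_{\rm far}$. Hence
$$e^AGe^{-A}=G_0+R,\qquad G_0=\nu N+D+H_{\rm far},$$
and $G_0$ commutes with each $\Pi_b$.

Since $A$ is anti-Hermitian, $\|(e^{\pm A}-I)\Pi\|\le\|A\Pi\|$. In the identity $e^{-iGt}\Pi=e^{-A}e^{-i(G_0+R)t}e^A\Pi$, we first remove $e^A$. We next remove $R$ by Duhamel's formula. We finally remove $e^{-A}$, after moving $\Pi$ through $e^{-iG_0t}$. This gives
$$\|(e^{-iGt}-e^{-iG_0t})\Pi\|\le2\|A\Pi\|+t\|R\|\le\frac{16\zeta\sqrt{qV_p}}\nu+2\zeta V_pt\rho^{-p}.$$
As $\|X_k-iY_k\|=2$, replacing $G$ by $G_0$ changes the signal by at most four times this amount.

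On the range of $\Pi_b$, the operator $G_0$ acts on the exterior as $\nu b+M_b$, where $M_b=\langle\phi_b|D|\phi_b\rangle+H_{\rm far}$. Clusters that avoid $k$ contribute equally to $M_0$ and $M_1$. The other clusters lie in $B$. Thus $M_1-M_0=2E(\lambda)I$, and
$$e^{-iG_0t}\psi=2^{-1/2}\bigl(\phi_0+e^{-i(\nu+2E(\lambda))t}\phi_1\bigr)\otimes e^{-iM_0t}\chi.$$
The expectation of $X_k-iY_k=2|1\rangle\langle0|_k$ in this state is $e^{i(\nu+2E(\lambda))t}$. ∎

### 4.2 Frequency estimation

**Lemma 4.3.** *Let $\delta'\le1/2$. Suppose that $|\omega|\le4\zeta$ and $|S(t)-e^{i(\nu+\omega)t}|\le3/8$ for $0\le t\le4/\varepsilon$. A fixed schedule of $O(L\log(L/\delta'))$ experiments, with total time $O(\log(1/\delta')/\varepsilon)$, determines $\omega$ to accuracy $\varepsilon/2$ with probability at least $1-\delta'$.*

This is robust phase estimation [13, 3]. Appendix B contains a proof.

### 4.3 The square root is necessary for this experiment

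**Proposition 4.4.** *For each $d$ there is $C\ge2$ such that the following holds. Let $\nu\ge C$, let $r\ge1$ be an integer, and let the box contain all sites within lattice distance $2r+1$ of $k$. Apply the field (4.1) on an arbitrary set $B\ni k$, and start from $|+\rangle_k\otimes|0\cdots0\rangle$. Then some two-local Hamiltonian of range $2$, with coefficients in $[-1,1]$, satisfies*
$$\frac1T\int_0^T|S(t)|^2dt\le C\bigl(\nu r^{-d/2}+\nu^{-4}\bigr)\qquad\text{for all }T\ge2(2\nu)^{2r}.$$

The proof is in Appendix B. To apply it, suppose that a field $\nu\ge C$ keeps $|S(t)|\ge1/2$ up to time $T=1/\varepsilon$, for all such Hamiltonians on all boxes. If $\nu\le L^{d/2}$, we may take $r=\Omega(L/\log L)$. In every case, therefore, $\nu=\Omega((L/\log L)^{d/2})$, whatever region is controlled.

## 5 Recovering coefficients

For each term $a$, choose a defect $k\in\Lambda_a$ and put $U=B_1(k)$, so that $|U|\le q\zeta$. On $\Lambda_a$, use the Pauli axes of $P_a$. On the rest of $B_p(k)$, use the laboratory $z$ axis. Each sign pattern $s\in\{\pm1\}^U$, with positive signs outside $U$, defines an experiment as in Section 4.1 and a polynomial $E_{a,s}$. Define the forward map by
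$$F_a(\mu)=-2^{-|U|}\sum_s\Bigl(\prod_{x\in\Lambda_a}s_x\Bigr)E_{a,s}(\mu).\tag{5.1}$$

**Theorem 5.1 (Stable inversion).** *Let $\rho\ge8\zeta$, and let $\operatorname{clip}$ round each coordinate into $[-1,1]$. For any real data vector $y$, the iteration*
$$\mu^{(0)}=0,\qquad\mu^{(i+1)}=\operatorname{clip}\bigl(\mu^{(i)}+y-F(\mu^{(i)})\bigr)$$
*satisfies*
$$\|\mu^{(i)}-\lambda\|_\infty\le2^{-i}+2\|y-F(\lambda)\|_\infty.$$
*Computing the coefficients of $F$, and each step of the iteration, costs $n2^{O(p)}$ operations.*

The proof is in Appendix C.

## 6 Parallelization

*Proof of Theorem 1.1.* Condition (1.1) gives $\rho\ge256q\zeta^2\varepsilon^{-1/p}$. Hence $\rho\ge8\zeta$ and $\rho^p\ge256\zeta V_p/\varepsilon$. Together with the second requirement in (1.1), this makes each term of (4.3) at most $1/8$ for $t\le4/\varepsilon$.

Color the qubits greedily with $V_{3p}$ colors, so that qubits of one color are more than $3p$ apart. If $k\ne k'$ share a color, then $B_p(k')$ is disjoint from $B_{2p}(k)$. We run experiments at all defects of one color simultaneously. For each defect, the fields of the others are part of $H_{\rm far}$, so Theorem 4.2 applies unchanged.

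Each qubit is the defect for at most $\zeta2^{q\zeta}$ pairs $(a,s)$. Thus $O(V_{3p})$ field settings cover all pairs. For each setting, run the schedule of Lemma 4.3 with $\delta'=\delta/(\zeta2^{q\zeta}n)$. This gives the stated total time and number of experiments.

By a union bound, all $E_{a,s}(\lambda)$ are obtained to accuracy $\varepsilon/4$ with probability at least $1-\delta$. Inserting the estimates into (5.1) gives $y$ with $\|y-F(\lambda)\|_\infty\le\varepsilon/4$. Theorem 5.1 then reaches accuracy $\varepsilon$ in $\lceil\log_2(2/\varepsilon)\rceil$ steps. ∎

## 7 Constant fields on chains

In this section distances are measured along the chain, and $\tau$ is the normalized trace. Lemmas 7.2 and 7.3 are proved in Appendix D.

### 7.1 Localized windows

We use the following theorem, specialized to vanishing Ising couplings $\kappa_x$ in the notation of [7].

**Theorem 7.1 (De Roeck, Giacomin, Huveneers and Prośniak [7, Theorem 1]).** *There are $\gamma_0,c,c'>0$ such that the following holds for all $0<\gamma<\gamma_0$ and $\ell\ge1$. On a chain of $\ell$ qubits, let*
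$$K=\sum_x\theta_xZ_x+\sum_{J\ \mathrm{interval}}(\gamma/2)^{|J|}K_J.$$
*Here the $K_J$ are fixed Hermitian operators supported in $J$ with $\|K_J\|\le1$, and the $\theta_x$ are independent and uniform on $[0,1]$. With probability at least $e^{-\gamma^{c'}\ell}$ there is a unitary $U$ with two properties:*

1. *$U^\dagger KU$ is diagonal in the $Z$ basis.*
2. *For every $O$ supported in an interval $J$, each of $UOU^\dagger$ and $U^\dagger OU$ can be written as $\sum_{j\ge0}O_j$, where $O_j$ is supported within distance $j$ of $J$ and $\|O_j\|\le\gamma^{cj}\|O\|$.*

Set
$$\gamma=4(2\zeta/\nu)^{1/(r_0+1)},\qquad g=\max\{\gamma^c,\nu^{-1/2}\}.$$
For large $\nu_0$ and a constant $c_1>0$, every $\nu\ge\nu_0$ satisfies $\gamma<\min\{\gamma_0,1\}$ and $g\le\nu^{-c_1}\le1/2$. For an error scale $\xi\in(0,1]$, define
$$m=\left\lceil\frac2{c_1}\left(1+\frac{\log(1/\xi)}{\log\nu}\right)\right\rceil,\qquad\ell=8m+5r_0+1,\qquad t=\frac1{32\zeta^2\ell^2\xi}.\tag{7.1}$$
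In particular, $g^m\le\xi^2/\nu^2$.

Fix a term $a$ and a site $k\in\Lambda_a$. Choose single-qubit Pauli frames in which $P_a=\prod_{x\in\Lambda_a}Z_x$. Put $X=X_k$ and $Y=iP_aX_k$, which are both Hermitian Pauli operators. Let $J_a$ be the smallest interval containing $\Lambda_a$. The *window* $W$ consists of the sites within distance $4m+2r_0$ of $J_a$, so $|W|\le\ell$. On $W$ we apply the fields $h_xZ_x$, where
$$h_x=\frac\nu2\left(\theta_x+\frac\gamma4\right)\in\left[\sqrt{\nu/2},\ \nu\right]\tag{7.2}$$
and the $\theta_x$ are independent and uniform on $[0,1]$. Theorem 7.1 does not say that $U$ is close to the identity. The offset $\gamma/4$ will let us show that $P_a$ is nevertheless almost conserved.

For a trial vector $\mu$ with $\|\mu\|_\infty\le1$, define the model dynamics
$$G_W=\sum_{\Lambda_b\subseteq W}\mu_bP_b+\sum_{x\in W}h_xZ_x,\qquad\alpha_s(O)=e^{iG_Ws}Oe^{-iG_Ws}.$$
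Call a term *crossing* if its support meets both $W$ and its complement. Two numbers measure the quality of the fields:
$$\mathsf{drift}=\sum_{\Lambda_b\subseteq W}\max_{0\le s\le t}\bigl|\tau(P_b\alpha_s(P_a))-\delta_{ab}\bigr|,$$
$$\mathsf{leak}=\sum_{b\ \mathrm{crossing}}\ \max_{O\in\{X,Y\}}\ \max_{0\le s\le t}\|[P_b,\alpha_s(O)]\|.$$

**Lemma 7.2 (Good fields occur).** *If $\nu_0$ is large enough, then for each fixed $\mu$ we have $\mathsf{drift}\le1/32$ and $\mathsf{leak}\le\xi/16$ with probability at least $e^{-\ell}$.*

Neither number involves $\lambda$. The functions being maximized are $O(\ell\nu)$-Lipschitz in $s$ and involve matrices of size $2^{O(\ell)}$. A grid in $s$ therefore approximates both numbers to within $\xi/100$ at cost $\operatorname{poly}(2^\ell,\nu,1/\xi)$. This gives a classical *acceptance test* that accepts all fields satisfying the bounds of Lemma 7.2, and accepts only fields with
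$$\mathsf{drift}\le1/16,\qquad\mathsf{leak}\le\xi/8.\tag{7.3}$$

### 7.2 An echo performed in post-processing

Let $G$ be the physical generator, consisting of $H(\lambda)$, the fields (7.2), and arbitrary single-qubit fields outside $W$. Write $\beta_s(O)=e^{iGs}Oe^{-iGs}$, and define
$$f=\tau\bigl(\alpha_t(Y)\,\beta_t(X)\bigr).$$

**Lemma 7.3 (Linear response).** *If $\|\mu-\lambda\|_\infty\le\xi$ and (7.3) holds, then*
$$\left|\mu_a+\frac f{2t}-\lambda_a\right|\le\frac\xi4.$$

To estimate $f$, prepare every qubit in an independent, uniformly random Pauli eigenstate $\pi_x$. Evolve for time $t$ and measure $X$, with outcome $o=\pm1$. Afterwards compute
$$\widehat f=o\cdot\operatorname{Tr}_W\Bigl[\alpha_t(Y)\bigotimes_{x\in W}(3\pi_x-I)\Bigr].$$
On one qubit, $\mathbb E\bigl[\pi\operatorname{Tr}(O(3\pi-I))\bigr]=O/2$, as one checks on the Pauli basis. Taking tensor products gives $\mathbb E\widehat f=f$. The trace norm of $3\pi-I$ is $3$, so $|\widehat f|\le3^\ell$.

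By Chebyshev's inequality, the mean of $O(9^\ell\ell^4)$ runs estimates $f$ to within $t\xi/2=1/(64\zeta^2\ell^2)$ with probability at least $9/10$. Under the hypotheses of Lemma 7.3, this determines $\lambda_a$ to within $\xi/2$.

### 7.3 Final complexity

*Proof of Theorem 1.2.* Let $j_*=\lceil\log_2(1/\varepsilon)\rceil$. Round $j=0,\dots,j_*-1$ uses the parameters (7.1) with $\xi=2^{-j}$.

*Data collection.* A *trial* for term $a$ draws $\lceil3e^\ell\rceil$ independent field configurations (7.2). For each, it performs the $O(9^\ell\ell^4)$ runs of Section 7.2. Round $j$ performs $O(\log(n/\delta)+j_*-j)$ independent trials for each term. A greedy coloring divides the terms into $O(\ell)$ classes with disjoint windows, and the terms of one class share their runs. This is allowed because the fields outside each window were arbitrary. No choice depends on a measurement outcome, so the protocol is non-adaptive.

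*Data analysis.* Start from $\mu=0$. Suppose the earlier rounds have produced $\mu$ with $\|\mu\|_\infty\le1$ and $\|\mu-\lambda\|_\infty\le\xi$, and condition on those rounds. The fields of the present round are independent of $\mu$. By Lemma 7.2, a trial contains an accepted configuration with probability at least $1-e^{-3}$.

The trial selects its first accepted configuration and reports $\mu_a+\bar f/(2t)$, where $\bar f$ is the sample mean for that configuration. It reports $0$ if none is accepted. The selection uses only $\mu$ and the fields, so it does not bias the runs. The report is thus within $\xi/2$ of $\lambda_a$ with probability at least $1-e^{-3}-1/10>3/4$.

The next estimate of $\lambda_a$ is the median of the reports, clipped to $[-1,1]$. By Hoeffding's inequality, its error exceeds $\xi/2$ with probability at most $2^{j-j_*}\delta/(\zeta n)$. There are at most $\zeta n$ terms. A union bound over terms and rounds gives final error at most $\varepsilon$ with probability at least $1-\delta$.

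*Cost.* Every round has $\ell=O(1+L/\log\nu)$ and $t\le2^j$. The total time is at most
$$e^{O(1+L/\log\nu)}\sum_{j<j_*}2^j\bigl(\log(n/\delta)+j_*-j\bigr)=O\!\left(\varepsilon^{-1-C/\log\nu}\log(n/\delta)\right).$$
All classical matrices have size $2^{O(\ell)}=\operatorname{poly}(1/\varepsilon)$, which gives the stated classical cost. ∎

## Statement on the Use of Artificial Intelligence

This paper, including its proofs, was produced by an AI system.

## References

1. M. Shin, J. Lee, I. Marvian and Y. Tong, Emergent prethermal symmetries for scalable Hamiltonian learning, arXiv:2609.27181.
2. S. Brahmachari, S. Zhu, I. Marvian and Y. Tong, Learning Hamiltonians in the Heisenberg limit with static single-qubit fields, arXiv:2601.10380.
3. H.-Y. Huang, Y. Tong, D. Fang and Y. Su, Learning many-body Hamiltonians with Heisenberg-limited scaling, *Phys. Rev. Lett.* 130, 200403 (2023).
4. A. Dutkiewicz, T. E. O'Brien and T. Schuster, The advantage of quantum control in many-body Hamiltonian learning, *Quantum* 8, 1537 (2024).
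5. A. Bakshi, A. Liu, A. Moitra and E. Tang, Structure learning of Hamiltonians from real-time evolution, FOCS 2024.
6. J. Haah, R. Kothari and E. Tang, Optimal learning of quantum Hamiltonians from high-temperature Gibbs states, FOCS 2022.
7. W. De Roeck, L. Giacomin, F. Huveneers and O. Prośniak, Absence of normal heat conduction in strongly disordered interacting quantum chains, arXiv:2408.04338, version dated August 2025.
8. M. Shin, J. Lee and C. Oh, Heisenberg-limited Hamiltonian learning without short-time control, arXiv:2604.27838.
9. M. Shin and Y. Tong, Hamiltonian learning and certification via eigenphase engineering, arXiv:2609.26596.
10. S. Bravyi, D. P. DiVincenzo and D. Loss, Schrieffer–Wolff transformation for quantum many-body systems, *Ann. Phys.* 326, 2793 (2011).
11. D. Abanin, W. De Roeck, W. W. Ho and F. Huveneers, A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems, *Commun. Math. Phys.* 354, 809 (2017).
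12. T. Kuwahara, T. Mori and K. Saito, Floquet–Magnus theory and generic transient dynamics in periodically driven many-body quantum systems, *Ann. Phys.* 367, 96 (2016).
13. S. Kimmel, G. H. Low and T. J. Yoder, Robust calibration of a universal single-qubit gate set via robust phase estimation, *Phys. Rev. A* 92, 062315 (2015).
14. N. Wiebe, C. Granade and D. G. Cory, Quantum bootstrapping via compressed quantum Hamiltonian learning, *New J. Phys.* 17, 022005 (2015).
15. H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, *Nat. Phys.* 16, 1050 (2020).
16. I. H. Kim, A. Chandran and D. A. Abanin, Local integrals of motion and the logarithmic lightcone in many-body localized systems, arXiv:1412.3073.
17. P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51, 898 (1945).
18. D. Lubell, A short proof of Sperner's lemma, *J. Combin. Theory* 1, 299 (1966).
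19. J. Z. Imbrie, Diagonalization and many-body localization for a disordered quantum spin chain, *Phys. Rev. Lett.* 117, 027201 (2016).
20. Many-body localization in one-dimensional spin chains, arXiv:2612.43760.

## Appendix A. Proof of the normal form (Section 3)

*Proof of Theorem 3.1.* Define the bracket of interactions by $[K,K']_w=\sum_{u+v=w}[K_u,K'_v]$. Only overlapping clusters contribute, and $[K,K'](\mu)=[K(\mu),K'(\mu)]$. A site of $\Lambda_u\cup\Lambda_v$ lies in one of the two sets, and that set offers at most $q|u|$ or $q|v|$ sites for the overlap. Hence
$$\|[K^{(i)},K'^{(j)}]\|_*\le2q(i+j)\|K^{(i)}\|_*\|K'^{(j)}\|_*.$$
Put $|K|=\sum_j\rho^j\|K^{(j)}\|_*$. If $A$ and $K$ have degree at most $p$, iterating this bound gives
$$|\operatorname{ad}_A^mK|\le(m+1)!\,(2qp|A|)^m|K|.\tag{A.1}$$

Next define
$$\mathcal S(O)=\frac i{2\pi\nu}\int_0^{2\pi}(\theta-\pi)e^{i\theta N}Oe^{-i\theta N}d\theta.$$
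If $[N,O]=jO$, then $\mathcal S(O)=O/(\nu j)$ for $j\ne0$ and $\mathcal S(O)=0$ for $j=0$. From this and the integral formula,
$$[\mathcal S(O),\nu N]=\langle O\rangle_N-O,\qquad\langle\mathcal S(O)\rangle_N=0,\qquad\|\mathcal S(O)\|\le2\|O\|/\nu.\tag{A.2}$$
The map $\mathcal S$ sends Hermitian operators to anti-Hermitian ones. None of $\mathcal S$, $\langle\cdot\rangle_N$ and $[\cdot,\nu N]$ enlarges supports, so we apply them to interactions componentwise.

For $A$ of degree at most $p$, set
$$\Gamma[A]=H+\sum_{m\ge1}\operatorname{ad}_A^m\left(\frac H{m!}+\frac{[A,\nu N]}{(m+1)!}\right).\tag{A.3}$$
Suppose that
$$|A|\le4\zeta\rho/\nu,\qquad|[A,\nu N]|\le4\zeta\rho.\tag{A.4}$$
Then $2qp|A|\le1/8$. Since $|H|\le\zeta\rho$, (A.1) gives
$$|\Gamma[A]|\le\zeta\rho\Bigl(1+\sum_{m\ge1}(m+5)8^{-m}\Bigr)=\zeta\rho\left(1+\tfrac{43}{49}\right)\le2\zeta\rho.\tag{A.5}$$
The series thus converges absolutely at every $\mu$ with $\|\mu\|_\infty\le1$. Expanding the conjugation at such $\mu$ gives
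$$e^A(\nu N+H)e^{-A}=\nu N+[A,\nu N]+\Gamma[A].\tag{A.6}$$

Put $A^{[0]}=0$ and $A^{[j]}=\mathcal S\bigl(\Gamma[A^{[j-1]}]^{(\le j)}\bigr)$ for $j=1,\dots,p$. By (A.2), (A.5) and induction, every $A^{[j]}$ is anti-Hermitian and satisfies (A.4). The degree-$j$ part of $\Gamma[A]$ depends only on the parts of $A$ of degree below $j$. A second induction therefore shows that $\Gamma[A^{[j]}]$ and $\Gamma[A^{[j-1]}]$ agree through degree $j$.

Let $A=A^{[p]}$ and $\Gamma=\Gamma[A]$, so that $A=\mathcal S(\Gamma^{(\le p)})$. Define
$$D=\langle\Gamma^{(\le p)}\rangle_N,\qquad R=\Gamma^{(>p)}.$$
The required identity follows from (A.2) and (A.6). Item 1 follows from (A.5) and $\Gamma^{(1)}=H$. Item 2 follows from (A.2) and (A.5), together with the fact that $\mathcal S$ annihilates operators supported outside $B$.

Every term of (A.3) other than $H$ contains a factor $A$. All clusters of $R$ therefore meet $B$, and
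$$\|R(\mu)\|\le|B|\sum_{j>p}\|\Gamma^{(j)}\|_*\le2\zeta|B|\rho^{-p}.$$
This is item 3. ∎

## Appendix B. Proofs for the experiment (Section 4)

*Proof of Lemma 4.3.* Let $t_j=2^j/(4\zeta)$, and let $j_*$ be the first index with $t_{j_*}\ge2/\varepsilon$. Then $t_{j_*}<4/\varepsilon$. At each time $t_j$ with $0\le j\le j_*$, measure $X_k$ and $Y_k$ each $O(\log((j_*-j+2)/\delta'))$ times. Summing over $j$ gives the stated costs.

By Hoeffding's inequality, the empirical signal is within $1/8$ of $S(t_j)$ except with probability $\delta'/(j_*-j+2)^2$. These probabilities sum to less than $\delta'$. Outside these events, multiplying by $e^{-i\nu t_j}$ gives $z_j$ with $|z_j-e^{i\omega t_j}|\le1/2$. Thus $\arg z_j$ is within $\pi/6$ of $\omega t_j$ modulo $2\pi$.

Set $\omega_{-1}=0$. Let $\omega_j$ be the solution of $\omega_jt_j\equiv\arg z_j\pmod{2\pi}$ nearest to $\omega_{j-1}$. Suppose $|\omega_{j-1}-\omega|t_j\le\pi/3$, which holds for $j=0$. The solution within $\pi/(6t_j)$ of $\omega$ is then within $\pi/(2t_j)$ of $\omega_{j-1}$, so it is the nearest one. Hence $|\omega_j-\omega|t_j\le\pi/6$, which continues the induction. Finally, $|\omega_{j_*}-\omega|\le\varepsilon/2$. ∎

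*Proof of Proposition 4.4.*

**The Hamiltonian.** Place $k$ at the origin. Call the sites $x\in(2\mathbb Z)^d$ with $\|x\|_1\le2r$ *carriers*. There are $M=\Omega(r^d)$ of them. Join each carrier other than $k$ to a carrier at distance $2$ that is nearer the origin. This gives a tree $\mathcal T$ of depth $r$ and degree at most $2d$.

Give each carrier the *spectator* $x'=x+e_1$. On it, let $\widetilde Q_{x'}$ project onto $\cos\vartheta|1\rangle+\sin\vartheta|0\rangle$, where $\sin\vartheta=1/(4\nu)$. Up to a multiple of the identity, take
$$H=\frac12\sum_{xy\in\mathcal T}(X_xX_y+Y_xY_y)+\sum_xQ_x\widetilde Q_{x'}+\sum_{x'\in B}2\nu(\widetilde Q_{x'}-Q_{x'}).$$
Since $\|\widetilde Q-Q\|=\sin\vartheta$, every Pauli coefficient has modulus at most $3/4$.

The generator $H+\nu N$ conserves each $\widetilde Q_{x'}$ and the number of excited carriers. In the initial state, the values $\sigma_x$ of the $\widetilde Q_{x'}$ are independent Bernoulli variables of mean $1/(16\nu^2)$. Relative to the carrier vacuum, a single excitation evolves under
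$$h_\sigma=\operatorname{Adj}(\mathcal T)+\operatorname{diag}(\nu c_x+\sigma_x),$$
where $c_k=1$ and $c_x\in\{0,2\}$ otherwise. Hence $S(t)=\mathbb E_\sigma\langle k|e^{ih_\sigma t}|k\rangle$.

**Every spectator shifts the frequency.** Let $b=2d+1$, assume $\nu\ge8b$, and allow $\sigma\in[0,1]^M$. By Weyl's inequality, $h_\sigma$ has exactly one eigenvalue $\omega(\sigma)$ within $b$ of $\nu$, counted with multiplicity. Let $\varphi$ be its unit eigenvector.

On any set of carriers that excludes $k$, the restriction of $h_\sigma-\omega$ is within $2b\le\nu/4$ of a matrix $\nu\operatorname{diag}(\pm1)$. Its inverse therefore has norm at most $4/(3\nu)$, and diagonal entries of modulus at least $1/(2\nu)$.

Apply this to the eigenvalue equation on all carriers except $k$. It gives $1-|\varphi(k)|^2\le(4b/(3\nu))^2$. Apply it next on the subtree rooted at $x$, whose parent is $y$. It gives $|\varphi(x)|\ge|\varphi(y)|/(2\nu)$. By the Hellmann–Feynman formula,
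$$\frac{\partial\omega}{\partial\sigma_x}=|\varphi(x)|^2\ge\tfrac12(2\nu)^{-2r}\ge\frac1T.$$
The bound on $\varphi(k)$ also gives $S(t)=\mathbb Ee^{i\omega(\sigma)t}+O(\nu^{-2})$.

**Dephasing.** The configurations $\sigma\in\{0,1\}^M$ for which $\omega(\sigma)$ lies in a given half-open interval of length $1/T$ form an antichain. The LYM inequality [18] states that $\sum_\sigma\binom M{|\sigma|}^{-1}\le1$ over any antichain. The probability of such an interval is therefore at most the largest point probability of the binomial variable $|\sigma|$. This is $O(\nu/\sqrt M)$.

Let $\omega'$ be an independent copy of $\omega$. Bounding the indicator of $[0,T]$ by $e^{1/2-t^2/(2T^2)}$ gives
$$\frac1T\int_0^T|\mathbb Ee^{i\omega t}|^2dt\le\sqrt{2\pi e}\ \mathbb E\,e^{-T^2(\omega-\omega')^2/2}=O(\nu/\sqrt M).$$
The last step conditions on $\omega'$ and sums over intervals of length $1/T$. Combining this with the approximation of $S(t)$ proves the proposition. ∎

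## Appendix C. Proof of coefficient recovery (Section 5)

*Proof of Theorem 5.1.* Averaging over $N$ does not change expectations in $\phi_0$ or $\phi_1$. The linear part of $E_{a,s}$ is therefore
$$-\sum_b\mu_b\prod_{x\in\Lambda_b}s_x,$$
where $b$ runs over the terms that contain $k$ and match the chosen axes. All such supports lie in $U$. Averaging over $s$ in (5.1) keeps only terms with $\Lambda_b=\Lambda_a$, and matching axes then force $b=a$. So the linear part of $F$ is the identity.

On the cube $[-1,1]^{\mathcal A}$, the monomial $\mu^w$ is $|w|$-Lipschitz for the $\ell^\infty$ norm. Its coefficient in (4.2) has modulus at most $\|D_w\|$. The nonlinear part of each $E_{a,s}$ thus has Lipschitz constant at most
$$\sum_{j\ge2}j\|D^{(j)}\|_*\le\frac2\rho\cdot2\zeta\le\frac12.$$
The same bound holds for $F-\mathrm{id}$. Clipping does not increase the distance to $\lambda$, so
$$\|\mu^{(i+1)}-\lambda\|_\infty\le\tfrac12\|\mu^{(i)}-\lambda\|_\infty+\|y-F(\lambda)\|_\infty.$$
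Iterating gives the error bound.

For the cost, note that the overlap graph of the terms has degree at most $q\zeta$. A connected set of at most $p$ terms touching $k$ is traced by a walk of length at most $2p$ from one of at most $\zeta$ terms. There are at most $2^p$ choices of multiplicities. Hence the clusters in (4.2) number $2^{O(p)}$ and can be listed in that time.

For each such cluster $w$, process its at most $2^p$ subclusters $u$ in order of degree. Store $A_u$, $(\operatorname{ad}_A^mH)_u$ and $(\operatorname{ad}_A^m[A,\nu N])_u$ for $m\le p$. Each entry with $m\ge1$ is a sum of at most $2^p$ commutators of earlier entries. These entries give $\Gamma_u$ by (A.3). The matrices $A_u$ and $D_u$ follow entrywise in the eigenbasis of $N$. All matrices act on at most $qp$ qubits, so each polynomial costs $2^{O(p)}$ operations. There are $O(n)$ polynomials. ∎

## Appendix D. Proofs for chains (Section 7)

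*Proof of Lemma 7.2.* Group the terms $\mu_bP_b$ inside $W$ by their intervals $J_b$. In $2G_W/\nu$, each group has norm at most $2\zeta/\nu=(\gamma/4)^{r_0+1}$ and occupies at most $r_0+1$ sites. The offset in (7.2) adds $\gamma/4$ on single sites. Hence $2G_W/\nu$ has the form required by Theorem 7.1.

We work on the event of that theorem, whose probability is at least $e^{-\ell}$. Write $\mathsf D=U^\dagger G_WU$ and $\widetilde O=U^\dagger OU$. The *$j$-truncation* of $\widetilde O$ is the partial sum $O_0+\dots+O_j$. Its error is at most $2g^{j+1}\|O\|$. Below, $C$ denotes constants independent of $\nu$, $\xi$ and $\mu$.

**Step 1: $P_a$ is almost conserved.** Fix $x\in W$. The operator $\mathcal Z=UZ_xU^\dagger$ commutes with $G_W$. Let $z$ be its normalized partial trace onto site $x$. Then $z$ is Hermitian and traceless, and $\|\mathcal Z-z\|\le4g$. In particular, $1-4g\le\|z\|\le1$.

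The $j$th term in the expansion of $\mathcal Z$ overlaps at most $\zeta(2j+1)$ Hamiltonian terms. Therefore
$$\Bigl\|\Bigl[\mathcal Z,\sum_{y\in W}h_yZ_y\Bigr]\Bigr\|=\Bigl\|\Bigl[\mathcal Z,\sum_{\Lambda_b\subseteq W}\mu_bP_b\Bigr]\Bigr\|\le\sum_{j\ge0}2\zeta(2j+1)g^j\le C.$$
The normalized partial trace of the first commutator onto $x$ is $h_x[z,Z_x]$. Since $h_x\ge\sqrt{\nu/2}$, we get $\|[z,Z_x]\|\le Cg$.

Thus $z$, and hence $\mathcal Z$, is within $Cg$ of $Z_x$ or of $-Z_x$. As $\mathcal Z$ is conserved, $\|\alpha_s(Z_x)-Z_x\|\le Cg$ for all $s$. Multiplying over $x\in\Lambda_a$ gives
$$\|\alpha_s(P_a)-P_a\|\le Cg.\tag{D.1}$$

**Step 2: the drift.** If $O$ and $O'$ have disjoint supports, then
$$\tau(O'e^{i\mathsf Ds}Oe^{-i\mathsf Ds})=\tau(O'O).\tag{D.2}$$
Indeed, a nonzero product $\langle\sigma'|O'|\sigma\rangle\langle\sigma|O|\sigma'\rangle$ forces $\sigma$ and $\sigma'$ to agree outside each of the two supports. Then $\sigma=\sigma'$, and the phase cancels.

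Suppose $J_b$ is at distance $r\ge1$ from $J_a$. The $\lfloor(r-1)/2\rfloor$-truncations of $\widetilde P_a$ and $\widetilde P_b$ have disjoint supports and errors at most $2g^{r/2}$. Since $\tau(P_bP_a)=0$, (D.2) gives $|\tau(P_b\alpha_s(P_a))|\le Cg^{r/2}$. Together with (D.1), this yields
$$|\tau(P_b\alpha_s(P_a))-\delta_{ab}|\le Cg^{\max\{1,r/2\}}$$
for all $r\ge0$ and all $s$. There are $O(1)$ terms at each distance. Hence $\mathsf{drift}\le Cg$, which is at most $1/32$ for large $\nu_0$.

**Step 3: the leak.** The operator $G_W$ is a sum of at most $(\zeta+1)\ell$ local terms, each of norm at most $\nu$. Conjugate each by $U$, take its $m$-truncation, and keep the Hermitian diagonal part. The last operation increases neither supports nor norms. Because $\mathsf D$ is Hermitian and diagonal, the sum $\mathsf D'$ of the resulting terms satisfies
$$\|\mathsf D-\mathsf D'\|\le C\ell\nu g^m.$$
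The terms of $\mathsf D'$ commute with each other and have diameter at most $2m+r_0$.

Let $O\in\{X,Y\}$. Under evolution by $\mathsf D'$, the $m$-truncation of $\widetilde O$ remains supported within distance $3m+r_0$ of $J_a$. Every site $y$ of a crossing term is more than $4m+r_0$ from $J_a$. For a single-qubit Pauli operator $P$ at such a site $y\in W$, the $m$-truncation of $\widetilde P$ therefore commutes with that evolved operator. Restoring the truncation errors, and using Duhamel's formula to restore $\mathsf D$, gives
$$\|[P,\alpha_s(O)]\|\le C(1+\ell\nu s)g^m.$$

Pauli factors outside $W$ commute with $\alpha_s(O)$. There are $O(1)$ crossing terms, each with at most $q$ factors. Since $\ell t\le1/\xi$ and $g^m\le\xi^2/\nu^2$, we obtain $\mathsf{leak}\le C\xi/\nu$. This is at most $\xi/16$ for large $\nu_0$. ∎

*Proof of Lemma 7.3.* Write
$$G=G_W+\Delta+H_\partial+G_{\rm out},\qquad\Delta=\sum_{\Lambda_b\subseteq W}(\lambda_b-\mu_b)P_b.$$
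Here $H_\partial$ contains the crossing terms and $G_{\rm out}$ acts outside $W$. We have $\|\Delta\|\le\zeta\ell\xi$. For $O\in\{X,Y\}$ and $0\le s\le t$, the operator $\alpha_s(O)$ commutes with $G_{\rm out}$, and $\|[H_\partial,\alpha_s(O)]\|\le\mathsf{leak}$.

Duhamel's formula gives
$$\beta_t(X)=\alpha_t(X)+i\int_0^t\beta_{t-s}\bigl([\Delta+H_\partial,\alpha_s(X)]\bigr)ds.$$
Since $\tau(YX)=0$, it follows that
$$f=i\int_0^t\tau\Bigl(\beta_{s-t}(\alpha_t(Y))\,[\Delta+H_\partial,\alpha_s(X)]\Bigr)ds.\tag{D.3}$$
Dropping $H_\partial$ changes this by at most $t\cdot\mathsf{leak}$. Next, differentiating $\beta_{s-u}(\alpha_u(Y))$ for $u\in[s,t]$ gives
$$\|\beta_{s-t}(\alpha_t(Y))-\alpha_s(Y)\|\le t\,(2\|\Delta\|+\mathsf{leak}).$$
We may thus replace the first factor in (D.3) by $\alpha_s(Y)$, at an additional cost of at most $2t^2\|\Delta\|(2\|\Delta\|+\mathsf{leak})$.

Because $[X,Y]=-2iP_a$, the remaining integrand is
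$$i\,\tau\bigl(\alpha_s(Y)[\Delta,\alpha_s(X)]\bigr)=i\,\tau\bigl(\Delta\,\alpha_s([X,Y])\bigr)=2\tau\bigl(\Delta\,\alpha_s(P_a)\bigr).$$
By the definition of the drift, $\tau(\Delta\,\alpha_s(P_a))$ is within $\xi\cdot\mathsf{drift}$ of $\lambda_a-\mu_a$. Using (7.1) and (7.3), we conclude that
$$\left|\frac f{2t}-(\lambda_a-\mu_a)\right|\le\xi\cdot\mathsf{drift}+\frac{\mathsf{leak}}2+t\|\Delta\|\bigl(2\|\Delta\|+\mathsf{leak}\bigr)\le\frac{3\xi}{16}+\frac\xi{256}<\frac\xi4.$$
∎
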